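# Sharp Noise Thresholds for Stochastic Interpolants in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Generative models on function spaces need noise that is rough enough for the data, but how rough has been unknown. Gaussian calculations suggest matching the data spectrum, while general theory places the data in the Cameron–Martin space of the noise, at a cost of $d/2$ derivatives in spatial dimension $d$. We determine the threshold from the spectrum and the tails of the data. For power-law spectra and tails of order $\exp(-x^\kappa)$, the required gap is $d(2-\kappa)/4$ derivatives if $\kappa\le1$, and $d/4$ if $\kappa\ge1$. Above the threshold, the conditional bridge is well posed in law for every such data law. Its sampling error is then controlled by the ordinary training loss, with no convexity, independence or Lipschitz assumption. At or below the threshold, different data laws share one drift, and sampling with the exact drift can return pure noise. We also determine when any function-valued noise suffices, and show that none does for binary fields with randomly placed edges.

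## 1 Introduction

Diffusion models and stochastic interpolants (SIs; Albergo et al., 2023) are increasingly used to generate functions, such as the coefficients and solutions of PDEs. To obtain methods that survive mesh refinement, they are formulated on a Hilbert space and driven by Gaussian noise with a trace-class covariance $C$ (Lim et al., 2023; Kerrigan et al., 2024; Pidstrigach et al., 2024). The choice of $C$ is the main new design decision.

Yu et al. (2026) construct conditional SIs in this setting. Their well-posedness results require the target to lie in the Cameron–Martin space $H_C$, and to be bounded there or strongly log-concave. They ask how far such conditions can be relaxed without losing well-posedness and error control. They also conjecture a best level of noise regularity, since unnecessarily rough noise is harder to learn from. The available answers to "how rough is enough?" are far apart. For Gaussian data, noise as rough as the data suffices (Chen and Vanden-Eijnden, 2025). For general data, the admissibility rule in use demands a gap of $d/2$ derivatives (G. Chen et al., 2026).

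We find the threshold, and show that it depends on the tails of the data. Suppose that data and noise have covariance eigenvalues of order $n^{-1-2s/d}$ and $n^{-1-2\rho/d}$ in a common basis, so that $s$ and $\rho$ are their Sobolev smoothness. The bridge works for all data with this spectrum and the stated tails exactly in the following cases.

| Tails of linear statistics | The given noise works iff | Some $L^2$-valued noise works iff |
|---|---|---|
| finite variance | $s-\rho>d/2$ | $s>d/2$ |
| $\exp(-x^\kappa)$, $0<\kappa<1$ | $s-\rho>d(2-\kappa)/4$ | $s>d(2-\kappa)/4$ |
| $\exp(-x^\kappa)$, $1\le\kappa\le2$ | $s-\rho>d/4$ | $s>d/4$ |

**Contributions.** (i) We give a spectral criterion for well-posedness that covers dependent, multimodal data outside $H_C$, and we prove it sharp (Theorems 3 and 4). (ii) We determine when a suitable trace-class noise exists and give it explicitly. Otherwise a single data law defeats every trace-class noise (Theorem 5), as do binary fields with random edges (Theorem 7). (iii) Above the threshold, we prove a resolution-independent error bound for an arbitrary measurable network (Theorem 8).

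## 2 Preliminaries

### 2.1 Gaussian Noise and Conditional Bridges

**Noise.** Let $H$ be a real, separable, infinite-dimensional Hilbert space. A *noise* is an injective trace-class covariance $C$. Its eigenvalues are $c_1\ge c_2\ge\cdots$, and $\Pi_N$ projects onto its first $N$ eigenvectors. The space $H_C=C^{1/2}H$ has norm $|x|_C=\|C^{-1/2}x\|$, and $|x|_C=\infty$ outside it. Throughout, $z\sim\mathrm N(0,C)$ and the $C$-Wiener process $B$ are independent of the data.

**Conditional bridges.** The interpolant of Yu et al. (2026) is $x_t=\alpha(t)x_0+\beta(t)x_1+\gamma(t)z$. Their conditional bridge SDE (CB-SDE) starts at $x_0$, has diffusion coefficient $\sqrt{2\varepsilon}$, and has drift $\varphi+(\dot\gamma-\varepsilon/\gamma)\eta$. The learned fields are
$$\varphi=\mathbb E[\dot\alpha x_0+\dot\beta x_1\mid x_0,x_t],\qquad \eta=\mathbb E[z\mid x_0,x_t].$$
We fix $x_0$, write $X=x_1$, and let $\mu$ be the conditional law of $X$. Observing $x_t$ is equivalent to observing
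$$y_\tau=\tau X+\sqrt\tau\,z,\qquad \tau=\beta(t)^2/\gamma(t)^2 .$$
Define the *posterior mean* $m(\tau,y)=\mathbb E[X\mid y_\tau=y]$. Then $\varphi=\dot\alpha x_0+\dot\beta m$ and $\eta=(x_t-\alpha x_0-\beta m)/\gamma$. So, for every schedule and every $\varepsilon\ge0$, training sees $\mu$ only through $m$.

**The standard bridge.** Up to a rescaling of $C$, the SDE experiments of Yu et al. use $\alpha=1-t$, $\beta=t$, $\gamma^2=t(1-t)$ and $\varepsilon=1/2$. The drift at $x$ is then $(m-x)/(1-t)$. The substitutions $\tau=t/(1-t)$ and $y=x/(1-t)-x_0$ turn the CB-SDE into
$$dY_\tau=m(\tau,Y_\tau)\,d\tau+dW_\tau,\qquad Y_0=0, \tag{1}$$
where $W$ is a $C$-Wiener process.

By the innovation theorem, $Y_\tau=\tau X+B_\tau$ is a weak solution of (1), and $m(\tau,Y_\tau)$ is a martingale (Liptser and Shiryaev, 2001; Montanari, 2023). We say that a weak solution has *finite energy* if $\int_0^T|m(\tau,Y_\tau)|_C^2\,d\tau<\infty$ almost surely for every $T$.

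### 2.2 Spectrum and Tails

Let $\Sigma$ be an injective trace-class covariance with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$.

**Definition 1.** For $0<\kappa\le2$, let $\mathcal P_\kappa(\Sigma)$ be the set of laws on $H$ such that
$$\|\langle X,u\rangle\|_{L^p}\le(p/2)^{1/\kappa}\langle\Sigma u,u\rangle^{1/2}\qquad\text{for all }u\in H,\ p\ge2 .$$
Let $\mathcal P_0(\Sigma)$ be the set of laws with $\mathbb E\langle X,u\rangle^2\le\langle\Sigma u,u\rangle$ for all $u$.

These classes shrink as $\kappa$ grows, and they are closed under mixtures. Reweighting by a bounded likelihood only multiplies $\Sigma$ by a constant. By Borell's lemma, every log-concave law has $\kappa=1$, with $\Sigma$ a universal multiple of its second-moment operator. A known function of $x_0$ may be subtracted from $X$ beforehand.

### 2.3 Challenges Outside the Cameron–Martin Space

**No likelihood.** If $X\notin H_C$, the law of $y_\tau$ given $X$ is singular to the noise. Bayes' formula, on which the usual Lipschitz estimates rest, is unavailable. A density can appear only after averaging over $X$.

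**Events that noise does not hide.** Infinitely many weak signals can together reveal a property of $X$ with certainty. The posterior mean then carries no information about how probable that property was.

**Dependence.** Kakutani's theorem decides absolute continuity for independent coefficients. It does not apply to our classes, and our examples for $0<\kappa<1$ rely on strong dependence.

## 3 A Threshold for Noise Roughness

Set
$$\psi_\kappa(r)=\begin{cases}r/\log(e+1/r),&\kappa=0,\\ r^{2/(2-\kappa)},&0<\kappa<1,\\ r^2,&1\le\kappa\le2.\end{cases}$$

**Definition 2.** A noise $C$ is *$\kappa$-rough* for $\Sigma$ if $\Sigma=C^{1/2}RC^{1/2}$ for a compact $R\ge0$ whose eigenvalues $r_1\ge r_2\ge\cdots$ satisfy
$$\sum_n\psi_\kappa(r_n)<\infty. \tag{2}$$
For $\kappa=0$ and $\kappa\ge1$, the noise is *$\kappa$-smooth* if it is not $\kappa$-rough. For $0<\kappa<1$, it is *$\kappa$-smooth* if no such compact $R$ exists or if $\limsup_n n\psi_\kappa(r_n)>0$.

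The operators $C$ and $\Sigma$ need not commute. The two cases are exhaustive for $\kappa=0$ and $\kappa\ge1$, and for every $\kappa$ when $r_n$ follows a power law. For comparison, $\sum r_n<\infty$ gives $\mathbb E|X|_C^2<\infty$, and matched noise has $R=I$.

### 3.1 Well-Posedness Above the Threshold

**Theorem 3 (Sufficiency).** *Let $C$ be $\kappa$-rough for $\Sigma$, and let $\mu\in\mathcal P_\kappa(\Sigma)$. Then:*

1. *for every $\tau>0$, the law of $y_\tau$ has a density with respect to $\mathrm N(0,\tau C)$;*
2. *the process $\tau X+B_\tau$ has finite energy, and it is the unique (in law) finite-energy solution of (1);*
3. *no other law in $\mathcal P_\kappa(\Sigma)$ has the same posterior mean.*

*Proof.* See Appendix B.1. ∎

**Remark 3.1.** For $\kappa\ge1$, the theorem needs only that $R$ be Hilbert–Schmidt. Besov priors with Laplace coefficients and $r_n=n^{-\theta}$, $1/2<\theta\le1$, give $H_C$ probability zero. They are covered, along with their mixtures and their posteriors under bounded likelihoods.

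### 3.2 Failure Below the Threshold

Call a law $\nu$ *exposed* by $C$ if, for $X\sim\nu$ and every $\tau>0$, the law of $y_\tau$ is singular to $\mathrm N(0,\tau C)$.

To state the practical consequence, we define the Euler sampler for (1). Given a Borel field $\hat m$, a horizon $T$, a number of steps $K$ and a number of modes $N$, put $h=T/K$ and
$$\hat Y_0=0,\qquad \hat Y_{k+1}=\hat Y_k+h\,\Pi_N\hat m(kh,\hat Y_k)+\sqrt h\,z_k,\qquad \hat X=\hat Y_K/T. \tag{3}$$
The $z_k$ are independent copies of $z$. The sampler aims at the law of $X+z/\sqrt T$.

**Theorem 4 (Necessity).** *If $C$ is $\kappa$-smooth for $\Sigma$, then $\mathcal P_\kappa(\Sigma)$ contains a symmetric law $\nu$ exposed by $C$. For any such $\nu$, the laws $\mu_p=(1-p)\delta_0+p\nu$, $0\le p<1$, lie in $\mathcal P_\kappa(\Sigma)$ and satisfy the following.*

1. *They share one posterior mean $m$. Hence they share one CB-SDE drift for every schedule and every $\varepsilon\ge0$.*
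2. *Equation (1) has a continuum of weak solutions with distinct laws. Its only finite-energy solution is pure noise.*
3. *For all $T,K,N$, the sampler (3) with $\hat m=m$ outputs $\mathrm N(0,C/T)$. This is at total variation distance $p$ from its aim. If $\hat m$ is instead the exact posterior mean of the problem projected to $n$ modes, the output converges to $\mathrm N(0,C/T)$ in total variation as $n\to\infty$.*

*Proof.* See Appendix C.2. ∎

**Remark 4.1.** The point mass is a convenience. If $R$ is bounded but not Hilbert–Schmidt, the Feldman–Hájek theorem shows that $\mathrm N(0,\Sigma/2)$ and $\mathrm N(0,\Sigma/4)$ remain singular at every noise level. The proof of part 1 then applies to their mixtures. Matched noise therefore handles a Gaussian field, but not a Gaussian field with a random amplitude.

### 3.3 When Function-Valued Noise Exists

Noise must be rough enough for (2) and smooth enough to lie in $H$. Define
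$$c_n^*=\begin{cases}(\lambda_n/\log(n+1))^{1/2},&\kappa=0,\\ \lambda_n^{2/(4-\kappa)},&0<\kappa<1,\\ \lambda_n^{2/3},&1\le\kappa\le2.\end{cases}$$

**Theorem 5 (Choice of noise).**

1. *If $\sum c_n^*<\infty$, the noise $C^*$ with eigenvalues $c_n^*$ in the eigenbasis of $\Sigma$ is $\kappa$-rough for $\Sigma$.*
2. *Suppose $\sum c_n^*=\infty$, and if $0<\kappa<1$ suppose also that $\limsup nc_n^*>0$. Then one symmetric law $\nu\in\mathcal P_\kappa(\Sigma)$ is exposed by every noise on $H$.*

*Proof.* See Appendix C.3. ∎

In the second case, the failures of Theorem 4 persist even if the noise is chosen with full knowledge of the data law.

**Remark 5.1.** For $\kappa>0$, write $\psi_\kappa(r)=r^q$. Hölder's inequality for Schatten norms gives $\|\Sigma\|_{q/(q+1)}\le\operatorname{Tr}(C)\|R\|_q$, with equality at $C^*$. So multiples of $C^*$ have the least total variance among all noises with a given value of the sum (2). This is one precise sense in which a best noise regularity exists.

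**Corollary 6 (Power laws).** *Let $\lambda_n\asymp n^{-1-2s/d}$ and $c_n\asymp n^{-1-2\rho/d}$ in a common eigenbasis, with $s,\rho>0$. Put $g_\kappa=\frac d4\max(2-\kappa,1)$. Then $C$ is $\kappa$-rough if $s-\rho>g_\kappa$, and $\kappa$-smooth otherwise. Part 1 of Theorem 5 applies if $s>g_\kappa$, and part 2 applies otherwise.*

*Proof.* Substitute $\lambda_n/c_n\asymp n^{-2(s-\rho)/d}$ into Definition 2, and $\lambda_n$ into $c_n^*$. For $\kappa=0$, the two boundary cases give the divergent series $\sum1/(n\log n)$ and $\sum1/(n\sqrt{\log n})$. ∎

### 3.4 Fields with Edges

The obstruction also occurs for familiar data. Let $H=L^2((0,1)^d)$. Say that $X$ has *mobile edges* if, for each coordinate direction and almost every line in that direction:

- the restriction of $X$ to the line is almost surely a step function with finitely many jumps;
- any fixed Lebesgue-null subset of the line almost surely contains none of these jumps.

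**Theorem 7 (Edges cannot be hidden).** *Let $X\sim\mu$ have mobile edges. For every noise on $H$ and every $\tau>0$, the field $X-\int X$ is almost surely a measurable function of $y_\tau$. If $X$ also takes two prescribed values and is almost surely nonconstant, then $m(\tau,y_\tau)=X$. In that case every law $\mu'\ll\mu$ has the same posterior mean as $\mu$ for all $\tau>0$.*

*Proof.* See Appendix D. ∎

Examples of mobile edges are a ball whose centre has a density, and a thresholded stationary Gaussian field with $C^1$ paths. The latter is a standard kind of permeability prior. For such data, the exact drift cannot distinguish a prior from its posterior under a noisy observation. This does not conflict with the benchmarks of Yu et al., whose observations are complete and noiseless.

## 4 Learning Conditional Bridges Above the Threshold

Since $\varphi$ and $\eta$ are affine in $m$, the excess training loss on the time grid is, up to known weights,
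$$\mathcal E^2=h\sum_{k=0}^{K-1}\mathbb E\,\|\hat m(kh,y_{kh})-m(kh,y_{kh})\|^2 .$$
The norm is that of $H$, as used in practice.

**Theorem 8 (Error bound).** *Let $C$ be $\kappa$-rough for $\Sigma$, let $T\ge1$, and let $0<\delta<1$. There is $N_0=N_0(C,\Sigma,\kappa,T,\delta)$ with the following property. If $N\ge N_0$ and $K\ge18\|R\|NT/\delta^2$, then for every $\mu\in\mathcal P_\kappa(\Sigma)$ and every Borel $\hat m$,*
$$\mathrm{TV}\big(\mathrm{Law}(\hat X),\ \mathrm{Law}(X+z/\sqrt T)\big)\le\delta+\frac{\mathcal E}{\sqrt{2c_N}} .$$
*In the setting of Corollary 6, $N_0$ is at most polynomial in $T/\delta$.*

*Proof.* See Appendix B.2. ∎

The remaining term $z/\sqrt T$ has mean square $\operatorname{Tr}(C)/T$. For power laws above the threshold, polynomially many steps and a polynomially small loss therefore suffice, uniformly in the data law. The class then contains the spectral truncations of its members, so the bound is also uniform in resolution. At or below the threshold, Theorem 4 shows that zero loss and arbitrarily many steps do not suffice.

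## 5 Related Work

**Generative models in infinite dimensions.** Existing well-posedness theory mainly covers data in $H_C$ and data with a density relative to a Gaussian measure (Lim et al., 2023; Kerrigan et al., 2024; Pidstrigach et al., 2024; Pieper-Sethmacher and Paulin, 2026; Yu et al., 2026). Some of these works obtain strong solutions, whereas we work in law. The Wasserstein bounds of Yu et al. and of Shikhman (2026) assume stability of the learned field, which Theorem 8 does not.

**Noise design.** Chen and Vanden-Eijnden (2025) identify boundedness of $R$ as the condition for a bounded drift in the commuting Gaussian case. They also observe that matched noise can fail on non-Gaussian Navier–Stokes data. Theorem 4 gives a rigorous mechanism for failures of this kind. G. Chen et al. (2026) select Matérn noise subject to $s-\rho>d/2$. For the bridge (1), Corollary 6 shows that this rule is sharp when only the spectrum is known, and demands twice the necessary gap for sub-exponential data.

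**Random shifts of Gaussian measures.** Part 1 of Theorem 3 says that $X$ is a randomised shift in the sense of Shamov (2016); see also Kahane (1985) and Sato and Tamashiro (1994). For Gaussian $X$, the Hilbert–Schmidt criterion is the Feldman–Hájek theorem (Bogachev, 1998). It is classical that an exponential moment of the overlap of two independent samples is sufficient. Conditioning on a good event first is also standard (Perry et al., 2018). Our contribution is to derive this moment from the spectrum and tails alone, with matching counterexamples.

**Other tools.** The counterexamples use sparse mixtures (Ingster, 1997; Donoho and Jin, 2004) and Shannon's random codes. The edge statistic is a logarithmic detector of Lukács type (Gelb and Tadmor, 1999). The Girsanov and martingale treatment of discretisation follows S. Chen et al. (2023) and Benton et al. (2024).

## 6 Conclusion

The roughness that a Hilbert-space SI needs is set jointly by the spectrum and the tails of the data. For power-law spectra we have determined it completely, endpoints included. For rough data and for binary fields with mobile edges, no $L^2$-valued Gaussian noise is adequate. One must then enlarge the space or change the form of the interpolant.

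The thresholds concern classes of laws, and an individual law may behave better. For $0<\kappa<1$ and irregular spectra, we do not decide the case in which (2) fails but $n\psi_\kappa(r_n)\to0$. The density and identifiability results hold for all schedules, while uniqueness and the error bound are proved for the standard bridge.

---

# Appendix

**Outline of Appendix**

- Appendix A proves three estimates under condition (2).
- Appendix B proves Theorems 3 and 8.
- Appendix C constructs exposed laws and proves Theorems 4 and 5.
- Appendix D proves Theorem 7.

## A Estimates Above the Threshold

### A.1 Coordinates and a Good Event

Let $\Sigma=C^{1/2}RC^{1/2}$ with $R$ compact, and let $(e_n)$ be an orthonormal eigenbasis of $R$ with eigenvalues $r_n$. The vectors $v_n=C^{1/2}e_n$ form an orthonormal basis of $H_C$.

Choose $w_{n,j}\in H$ with $\|C^{1/2}w_{n,j}-e_n\|\le2^{-j}$. The $n$th *coordinate* of $y\in H$ is $\lim_j\langle y,w_{n,j}\rangle$, where this limit exists. It exists almost surely and in $L^2$ both for $z$ and for $X\sim\mu\in\mathcal P_\kappa(\Sigma)$. The coordinates of $z$ are independent standard normals. Those of $X$ satisfy
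$$\Big\|\sum_nu_nX_n\Big\|_{L^p}\le(p/2)^{1/\kappa}\Big(\sum_nr_nu_n^2\Big)^{1/2} \tag{4}$$
for finite sums. When $\kappa=0$, this is read for $p=2$ only, with constant $1$.

Every $\langle y_\tau,u\rangle$ is the $L^2$-sum of the coordinates of $y_\tau$ with weights $\langle v_n,u\rangle$, and likewise for $X$. So the coordinates generate $\sigma(y_\tau)$ up to null sets, and $|m|_C^2=\sum_n\mathbb E[X_n\mid y_\tau]^2$ whenever the sum is finite.

In Appendices A and B we assume (2). Since $\mathcal P_\kappa\subset\mathcal P_1$ for $\kappa\ge1$, we may take $\kappa\le1$. The order of the $r_n$ plays no role there, so we replace any zero eigenvalues by positive numbers that preserve (2). Put
$$\ell_n=\frac{r_n}{\psi_\kappa(r_n)}=\begin{cases}\log(e+1/r_n),&\kappa=0,\\ r_n^{-\kappa/(2-\kappa)},&0<\kappa\le1.\end{cases}$$

Fix $T\ge1$ and $0<a\le1/2$, and set $b=(32T)^{-2}$. Choose $n_0\ge1$ with $\sum_{n>n_0}\psi_\kappa(r_n)\le ab/2$. Define
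$$L=\frac2a\sum_{n\le n_0}r_n,\qquad A=\Big\{\sum_{n\le n_0}X_n^2\le L,\ \ \sum_{n>n_0}\frac{X_n^2}{\ell_n}\le b\Big\}.$$
Markov's inequality gives $\mu(A)\ge1-a$. The numbers $n_0$ and $L$ do not depend on $\mu$.

Let $\mu^A=\mu(\cdot\mid A)$, with posterior mean $m^A$ and expectation $\mathbb E^A$. Let $P$ and $P^A$ be the laws of $(\tau X+B_\tau)_{\tau\le T}$ under $\mu$ and $\mu^A$. Then
$$P^A\le P/\mu(A)\le2P,\qquad \mathrm{TV}(P,P^A)\le a .$$

### A.2 Overlaps

**Lemma 9.** *Let $X,X'$ be independent with law $\mu^A$. For every finite $I\subset\mathbb N$, the overlap $V_I=\sum_{n\in I}X_nX_n'$ satisfies $\mathbb E\,e^{4T|V_I|}\le36\,e^{4TL}$.*

*Proof.* The indices $n\le n_0$ contribute at most $L$ to $|V_I|$. We may therefore assume $I\subset(n_0,\infty)$ and prove the bound $36$. Let $X,X'$ now be independent with law $\mu$. We claim that
$$\mathbb P(X\in A,\ X'\in A,\ |V_I|>v)\le e^{2-8Tv}\qquad(v>0). \tag{5}$$
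Integrating (5) gives $\mathbb E[\mathbf 1_A(X)\mathbf 1_A(X')e^{4T|V_I|}]\le1+e^2\le9$. Dividing by $\mu(A)^2\ge1/4$ proves the lemma.

**Step 1: splitting the modes.** Put $w=v/(2b)$. If $X,X'\in A$, then Cauchy–Schwarz gives
$$\sum_{n\in I,\ \ell_n\le w}|X_nX_n'|\le w\sum_{n>n_0}\frac{|X_nX_n'|}{\ell_n}\le\frac v2 .$$
Fix $X'\in A$. It remains to bound $\mathbb P(|\xi|>v/2)$, where $\xi=\sum_{n\in I,\,\ell_n>w}X_nX_n'$. This is a linear statistic of $X$, and (4) applies to it with scale $\sigma$ given by
$$\sigma^2=\sum_{n\in I,\ \ell_n>w}r_nX_n'^2\le b\sup_{\ell_n>w}r_n\ell_n .$$

**Step 2: the case $0<\kappa\le1$.** Here $r_n\ell_n=\ell_n^{2-2/\kappa}$, so $\sigma^2\le bw^{2-2/\kappa}$. Since $v/2=bw$,
$$\Big(\frac v{2\sigma}\Big)^\kappa\ge b^{\kappa/2}w\ge\frac v{2\sqrt b}=16Tv .$$
Markov's inequality with $p=2(x/(e\sigma))^\kappa$ gives $\mathbb P(|\xi|>x)\le e^{2-p}$, a bound that is trivial if $p<2$. At $x=v/2$ we have $p\ge32Tv/e\ge8Tv$. This proves (5).

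**Step 3: the case $\kappa=0$.** Inequality (5) is trivial for $v<4\sqrt b=1/(8T)$. Otherwise $w\ge2$. For $\ell_n\ge2$ we have $r_n\ell_n=\ell_n/(e^{\ell_n}-e)\le2e^{-\ell_n/2}$. Chebyshev's inequality then gives
$$\mathbb P(|\xi|>v/2)\le\frac{8b}{v^2}e^{-v/(4b)}\le e^{-8Tv}.\qquad∎$$

### A.3 High Modes of the Posterior Mean

The next lemma shows that $m^A$ lies in $H_C$, with uniformly small high modes, even when $X\notin H_C$. Let $P_n$ be the orthogonal projection of $H_C$ onto the span of $v_1,\dots,v_n$. Put $D_n=(\sum_{i>n}r_i^2)^{1/2}$. Condition (2) gives $D_0<\infty$ and $D_n\to0$.

**Lemma 10.** *For $0<\tau\le T$ and $n\ge0$,*
$$\mathbb E^A|(I-P_n)m^A(\tau,y_\tau)|_C^2\le4e^{TL}D_n^{1/2}.$$
*If $\kappa>0$, the left side is also at most $7(2+TL)^{2/\kappa}D_n$.*

*Proof.* **Step 1: two posterior samples.** Fix $k>n$, and observe only the first $k$ coordinates $y\in\mathbb R^k$ of $y_\tau$. Let $q(y)$ be the posterior mean of $(X_{n+1},\dots,X_k)$ under $\mu^A$. With respect to $\Gamma=\mathrm N(0,\tau I_k)$, the observation has density
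$$M(y)=\mathbb E^A\Lambda_X(y),\qquad \Lambda_x(y)=\exp\sum_{i\le k}\big(x_iy_i-\tau x_i^2/2\big).$$
Write $U=V_{(n,k]}$ and $V=V_{[1,k]}$. For two independent samples from the posterior given $y$, the mean of $U$ is $|q(y)|^2$. Jensen's inequality gives, for $p\ge2$,
$$M(y)^2|q(y)|^{2p}\le\mathbb E\big[|U|^p\Lambda_X(y)\Lambda_{X'}(y)\big].$$
Here and below, $X,X'$ are independent with law $\mu^A$. A Gaussian integral gives $\int\Lambda_X\Lambda_{X'}\,d\Gamma=e^{\tau V}$. By Jensen's inequality and then Cauchy–Schwarz,
$$\mathbb E^A|q|^2\le\Big(\int M|q|^p\,d\Gamma\Big)^{2/p}\le\Big(\int M^2|q|^{2p}\,d\Gamma\Big)^{1/p}\le\big(\mathbb E\,|U|^pe^{\tau V}\big)^{1/p}. \tag{6}$$

**Step 2: the first bound.** Applying (4) to $X$ and then to $X'$, and using $\mu^A\le2\mu$, gives $\|U\|_2\le2D_n$. By Lemma 9, both $\|U\|_4$ and $\|e^{\tau V}\|_4$ are at most $\sqrt6\,e^{TL}$. Hölder's inequality gives $\mathbb E\,U^2e^{\tau V}\le12D_ne^{2TL}$. Now use (6) with $p=2$.

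**Step 3: the second bound.** If $\kappa>0$, then (4) and Minkowski's inequality give
$$\|U\|_{2p}\le\sqrt2\,p^{1/\kappa}\Big\|\sum_{n<i\le k}r_iX_i^2\Big\|_{L^p(\mu)}^{1/2}\le\sqrt2\,p^{2/\kappa}D_n .$$
By Cauchy–Schwarz, the right side of (6) is at most $\|U\|_{2p}(\sqrt6\,e^{TL})^{1/p}$. Take $p=2+TL$.

**Step 4: all coordinates.** Neither bound depends on $k$. As $k\to\infty$, each coordinate of $q$ converges almost surely to that of $m^A$, by martingale convergence. Fatou's lemma completes the proof. ∎

### A.4 Removing the Conditioning

**Lemma 11.** $\ \mathbb E^A\int_0^T|m^A(\tau,Y_\tau)-m(\tau,Y_\tau)|_C^2\,d\tau\le4a$.

*Proof.* Let $u=\Pi_N(m^A-m)$ where this vector has $H_C$-norm at most $j$, and let $u=0$ elsewhere. Under $P$, the process $W=Y-\int m\,d\tau$ is a $C$-Wiener process. Hence
$$Z=\exp\Big(\int_0^T\langle u,dW\rangle_C-\frac12\int_0^T|u|_C^2\,d\tau\Big)$$
has $P$-mean one, and $\mathbb E^A\log Z\le\log\mathbb E^AZ\le-\log\mu(A)\le2a$.

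Under $P^A$, the process $W$ has drift $m^A-m$. So $\mathbb E^A\log Z=\frac12\mathbb E^A\int_0^T|u|_C^2\,d\tau$. Let $j\to\infty$ and then $N\to\infty$, using monotone convergence. ∎

## B Proofs of the Positive Results

We use Föllmer's entropy bound. If $W$ is a $C$-Wiener process and $u$ is progressively measurable in the same filtration, then
$$\mathrm{KL}\Big(\mathrm{Law}\Big(W+\int_0^\cdot u\,d\tau\Big)\,\Big\|\,\mathrm{Law}(W)\Big)\le\frac12\,\mathbb E\int_0^T|u|_C^2\,d\tau. \tag{7}$$
See Lehec (2013) for finite dimensions. The statement in $H$ follows by applying $\Pi_N$ and letting $N\to\infty$.

### B.1 Proof of Theorem 3

**Part 1.** Lemma 10 with $n=0$ and (7) show that $P^A$ is absolutely continuous with respect to the law of $B$. A set that is null for $B$ therefore has $P$-probability at most $a$. Since $a$ and $T$ are arbitrary, part 1 follows.

**Part 2.** By Lemmas 10 and 11, $\int_0^T|m|_C^2\,d\tau$ is finite $P^A$-almost surely. It is thus finite with $P$-probability at least $1-a$, for every $a$.

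For uniqueness, let $Y$ be any finite-energy solution of (1). Let $\sigma_j$ be the first time at which $\int_0^\tau|m|_C^2$ reaches $j$, capped at $T$. Girsanov's theorem applies up to $\sigma_j$ (Da Prato and Zabczyk, 2014, Chapter 10). It shows that the law of $Y$ up to $\sigma_j$ has density
$$\exp\Big(\int_0^{\sigma_j}\langle m,dY\rangle_C-\frac12\int_0^{\sigma_j}|m|_C^2\,d\tau\Big)$$
with respect to Wiener measure. This density depends only on $m$. Finite energy gives $\mathbb P(\sigma_j<T)\to0$, so $m$ determines the law on $[0,T]$.

**Part 3.** If two laws in the class share $m$, then by part 2 their processes $\tau X+B_\tau$ have the same law. Finally, $X=\lim_{\tau\to\infty}Y_\tau/\tau$. ∎

### B.2 Proof of Theorem 8

Take $a=\delta^2/9$.

**Step 1: choice of $N_0$.** The projections $\Pi_N$ are also orthogonal in $H_C$, where they increase to the identity. For every $n$,
$$|(I-\Pi_N)m^A|_C\le|(I-P_n)m^A|_C+|(I-\Pi_N)P_nm^A|_C .$$
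By Jensen's inequality and (4), the last term has $\mathbb E^A$-mean square at most $2\sum_{i\le n}r_i|(I-\Pi_N)v_i|_C^2$. This tends to zero as $N\to\infty$. Choosing first $n$ by Lemma 10, and then $N_0$, we obtain
$$\mathbb E^A\int_0^T|(I-\Pi_N)m^A|_C^2\,d\tau\le a\qquad(N\ge N_0). \tag{8}$$
The choice does not depend on $\mu$.

**Step 2: the drift error.** Let $\bar\tau=h\lfloor\tau/h\rfloor$ and $\hat b_\tau=\Pi_N\hat m(\bar\tau,Y_{\bar\tau})$. Along the path $Y$, write
$$m^A_\tau-\hat b_\tau=(I-\Pi_N)m^A_\tau+\Pi_N(m^A_\tau-m_\tau)+\Pi_N(m_\tau-m_{\bar\tau})+\Pi_N(m_{\bar\tau}-\hat m_{\bar\tau}).$$
We bound the four terms in $L^2(P^A\otimes d\tau;H_C)$. The first is at most $\sqrt a$ by (8). The second is at most $2\sqrt a$ by Lemma 11.

For the third, use $P^A\le2P$ and the orthogonality of the increments of the $P$-martingale $m_\tau$. Its squared norm is at most
$$2h\,\mathbb E|\Pi_NX|_C^2\le2hN\|R\|\le a .$$
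The fourth is at most $\sqrt{2/c_N}\,\mathcal E$, because $|\Pi_Nx|_C^2\le\|x\|^2/c_N$.

**Step 3: comparison of laws.** Let $\Psi$ map a path $w$ to the solution of
$$y_\tau=w_\tau+\int_0^\tau\Pi_N\hat m(\bar s,y_{\bar s})\,ds .$$
This map is defined by a finite recursion, so it is Borel. The law $\hat P$ of $\Psi(B)$ agrees with (3) on the grid.

Under $P^A$ we have $Y=\Psi\big(W^A+\int(m^A-\hat b)\,d\tau\big)$, where $W^A$ is a $C$-Wiener process. Data processing, (7) and Pinsker's inequality give
$$\mathrm{TV}(P,\hat P)\le a+\tfrac12\big(4\sqrt a+\sqrt{2/c_N}\,\mathcal E\big)\le\delta+\mathcal E/\sqrt{2c_N}.$$
Evaluating at time $T$ proves the bound.

**Step 4: power laws.** Here $P_n=\Pi_n$ and $r_n\asymp n^{-\theta}$ with $\theta>1-\kappa/2$; recall that $\kappa\le1$. If $\kappa>0$, the tail of (2) decays polynomially, so $n_0$ and $L$ are polynomial in $T/a$. Also $D_n\lesssim n^{1/2-\theta}$. The second bound of Lemma 10 then gives (8) with polynomial $N_0$. If $\kappa=0$, the left side of (8) is at most $2T\sum_{i>N}r_i\lesssim TN^{1-\theta}$, by Jensen's inequality. ∎

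## C Proofs of the Negative Results

### C.1 Two Detectable Sequences

Let $\zeta=(\zeta_n)$ be a centred Gaussian sequence with arbitrary correlations. Call a random sequence $X$, independent of $\zeta$, *detectable in $\zeta$* if the laws of $\theta X+\zeta$ and $\zeta$ are singular for every $\theta>0$.

**Lemma 12 (Spikes).** *Let the $X_n$ be independent and symmetric, with $|X_n|=a_n$ with probability $p_n$ and $X_n=0$ otherwise. Suppose that a set $J\subset\mathbb N$ satisfies $\sum_{n\in J}p_n=\infty$ and $\operatorname{Var}(\zeta_n)\log(n+1)/a_n^2\to0$ along $J$. Then $X$ is detectable in $\zeta$.*

*Proof.* By the first Borel–Cantelli lemma, $|\zeta_n|<\theta a_n/2$ for all large $n\in J$. By the second, $X_n\ne0$ for infinitely many $n\in J$. So $|\theta X_n+\zeta_n|>\theta a_n/2$ for infinitely many $n\in J$. ∎

Write $[\xi]_\kappa=\sup_{p\ge2}p^{-1/\kappa}\|\xi\|_{L^p}$.

**Lemma 13 (Codebooks).** *Let $0<\kappa<1$. Let $I_j\subset\mathbb N$ be disjoint finite sets of sizes $n_j\ge j$, and let $\sigma_j>0$. There is a symmetric random sequence $X$ such that*
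$$\Big[\sum_nu_nX_n\Big]_\kappa\lesssim_\kappa\Big(\sum_j\sigma_j\sum_{n\in I_j}u_n^2\Big)^{1/2} \tag{9}$$
*for finite sums, and $X$ is detectable in every $\zeta$ with*
$$\sum_{n\in I_j}\operatorname{Var}\zeta_n=O\big(\sigma_jn_j^{2-\kappa/2}\big). \tag{10}$$

*Proof.* We set $X$ to zero outside the blocks and on finitely many initial blocks, so $j$ may be assumed large. Drop the index $j$, and put
$$\omega=\sqrt{\log(j+2)},\qquad k=(\omega\sqrt n)^\kappa,\qquad M=\lceil e^k\rceil .$$
Then $\log M=o(n)$ and $n=o(M)$.

**Step 1: the codebook.** There are $g_1,\dots,g_M\in\mathbb R^n$ with $\sqrt n/2\le|g_i|\le2\sqrt n$ such that
$$\Big(\frac1M\sum_i|\langle g_i,u\rangle|^p\Big)^{1/p}\le2\sqrt p+2\sqrt n\,M^{-1/p} \tag{11}$$
for all unit vectors $u$ and all integers $p\ge2$.

To see this, take the rows of a standard Gaussian $M\times n$ matrix $G$. The bounds on $|g_i|$ hold with probability tending to one, since $\log M=o(n)$. Chevet's inequality (Ledoux and Talagrand, 1991, Section 3.3) gives
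$$\mathbb E\|G\|_{\ell^2\to\ell^p}\le\sqrt n+\sqrt p\,M^{1/p}.$$
This norm is a $1$-Lipschitz function of $G$, so it exceeds its mean by $\sqrt n$ with probability at most $e^{-n/2}$. A union bound gives (11) for $p\le n$. For $p>n$, it follows from $|g_i|\le2\sqrt n$.

**Step 2: the law.** The blocks are independent. Block $j$ is *active* with probability $e^{-\omega^2}=1/(j+2)$. If active, it equals $\pm\omega\sqrt\sigma\,g_i$, with a uniform sign and a uniform index $i$. Otherwise it is zero.

Let $\xi_j=\sum_{l\in I_j}u_lX_l$ and $s_j^2=\sigma_j\sum_{l\in I_j}u_l^2$. By (11) and $\omega\sqrt n=k^{1/\kappa}$,
$$\|\xi_j\|_p\le2s_j\big(\sqrt p\,\omega e^{-\omega^2/p}+k^{1/\kappa}e^{-k/p}\big)\le2s_j\big(p+(p/\kappa)^{1/\kappa}\big)$$
for integers $p\ge2$. Hence $[\xi_j]_\kappa\lesssim_\kappa s_j$.

For independent centred variables and $0<\kappa\le1$, Talagrand's inequality (Ledoux and Talagrand, 1991, Theorem 6.21) states that
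$$\Big[\sum_j\xi_j\Big]_\kappa\lesssim_\kappa\Big\|\sum_j\xi_j\Big\|_1+\Big[\max_j|\xi_j|\Big]_\kappa .$$
The first term is $\lesssim_\kappa(\sum s_j^2)^{1/2}$ by orthogonality. So is the second, because $\|\max_j|\xi_j|\|_p^p\le\sum_j\|\xi_j\|_p^p$ and $p\ge2$. This proves (9).

**Step 3: quiet directions.** Given $\zeta$, let $S$ be the trace of its covariance on the block. Let $F\subset\mathbb R^n$ be spanned by the eigenvectors of this covariance with eigenvalue at most $144S/n$. Then $\dim F^\perp\le n/144$.

For large $j$, the right side of (11) at $p=2$ is at most $3$. So the average of $|P_{F^\perp}g_i|^2$ is at most $n/16$. At least half of the indices therefore satisfy $|P_Fg_i|^2\ge n/8$. Call these indices *good*, and put $u_i=P_Fg_i/|P_Fg_i|$. By (10),
$$\langle g_i,u_i\rangle\ge\sqrt{n/8},\qquad \operatorname{Var}\langle\zeta,u_i\rangle=O(\sigma n^{1-\kappa/2}).$$

**Step 4: the test.** Say that block $j$ *fires* on a sequence $y$ if $|\langle y,u_i\rangle|\ge\frac12\theta\omega\sqrt{\sigma n/8}$ for some good $i$. On $\zeta$, this has probability at most
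$$2M\exp(-c\,\theta^2\omega^2n^{\kappa/2}),$$
where $c>0$ does not depend on $j$. These probabilities are summable, since $\log M\le1+\omega^\kappa n^{\kappa/2}$, $\omega\to\infty$ and $n\ge j$. So only finitely many blocks fire on $\zeta$.

By the second Borel–Cantelli lemma, infinitely many blocks are active with a good index. Each such block that does not fire on $\zeta$ fires on $\theta X+\zeta$. ∎

**From sequences to $H$.** Suppose that vectors $v_n$ and weights $\varrho_n$ satisfy $\sum\varrho_n\langle v_n,u\rangle^2\le\langle\Sigma u,u\rangle$ for all $u$. Suppose also that $(X_n)$ satisfies (4) with $\varrho_n$ in place of $r_n$. Then $\sum\varrho_n\|v_n\|^2\le\operatorname{Tr}\Sigma$, so $\sum X_nv_n$ converges in $L^2(H)$, and its law lies in $\mathcal P_\kappa(\Sigma)$. We use two choices.

- **(a)** Take $v_n=C^{1/2}e_n$ and $\varrho_n=r_n$. The coordinates of Appendix A.1 recover $X_n$, and the noise coordinates have variance one.
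- **(b)** Take the eigenvectors $v_n$ of $\Sigma$ and $\varrho_n=\lambda_n$. The coordinates $\langle\cdot,v_n\rangle$ recover $X_n$, and the noise variances sum to $\operatorname{Tr}C$.

In both cases, a detectable sequence gives an exposed law. Multiplying $X$ by a constant preserves detectability, so the constant in (9) can be absorbed.

### C.2 Proof of Theorem 4

**Step 1: an exposed law.** The law $\mathrm N(0,\Sigma/2)$ lies in $\mathcal P_2(\Sigma)$, and hence in every class. By the Feldman–Hájek theorem, it is exposed unless $\Sigma=C^{1/2}RC^{1/2}$ with $R$ Hilbert–Schmidt. This settles $\kappa\ge1$, and also every case in which no compact $R$ exists. In the remaining cases we use choice (a).

Let $\kappa=0$. If $\sum r_n/\log(n+1)$ were finite, monotonicity would give $r_n\lesssim\log(n+1)/n$, and (2) would follow. So this series diverges. Choose $\omega_n\to\infty$ with $\sum r_n/(\omega_n\log(n+1))=\infty$. Apply Lemma 12 with $J=\mathbb N$ and
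$$a_n^2=\omega_n\log(n+1),\qquad p_n=\min(1,r_n/a_n^2).$$

Let $0<\kappa<1$. There is a rapidly increasing sequence $N_j$ with $r_{N_j}\gtrsim N_j^{\kappa/2-1}$. Apply Lemma 13 with $I_j=(N_j/2,N_j]$ and $\sigma_j=r_{N_j}$. Condition (10) holds because its left side equals $n_j$.

**Step 2: a common posterior mean.** The laws $\mu_p$ lie in the class by convexity. Let $M_n(\tau,y)$ be the likelihood ratio of $\Pi_ny_\tau$ under $\nu$ against $\delta_0$. Define the Borel set
$$G=\{(\tau,y):\tau>0,\ M_n(\tau,y)\to\infty\}.$$
By singularity and martingale convergence, for each $\tau>0$ the event $(\tau,y_\tau)\in G$ has probability one under $\nu$ and zero under $\delta_0$.

Let $m^\nu$ be the posterior mean of $\nu$. Then $m=\mathbf 1_Gm^\nu$ is a posterior mean for every $\mu_p$. This includes $\tau=0$, because $\nu$ is symmetric. Part 1 follows.

**Step 3: solutions.** For each $p$, the process $\tau X+B_\tau$ with $X\sim\mu_p$ solves (1). For $p=0$, this is $B$, which has zero energy. The uniqueness argument of Appendix B.1 did not use (2), so $B$ is the only finite-energy solution.

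**Step 4: the sampler.** The field $m(kh,\cdot)$ vanishes $\mathrm N(0,khC)$-almost everywhere. By induction, $\hat Y_k\sim\mathrm N(0,khC)$ for all $k$. Singularity gives the distance $p$.

At resolution $n$, the posterior mean is $m^{(n)}=\mathbb E[\Pi_nX\mid\Pi_ny_\tau]$. By martingale convergence, $\Pi_Nm^{(n)}\to\Pi_Nm$ almost surely under $\mu_p$. Since $p<1$, it follows that $b_k=\Pi_Nm^{(n)}(kh,B_{kh})\to0$ almost surely. The chain (3) has density
$$\exp\sum_{k<K}\Big(\langle b_k,B_{(k+1)h}-B_{kh}\rangle_C-\frac h2|b_k|_C^2\Big)$$
with respect to the chain $(B_{kh})_k$. This density tends to one almost surely, and Scheffé's lemma completes the proof. ∎

### C.3 Proof of Theorem 5

**Part 1.** The eigenvalues of $R$ are $\lambda_n/c_n^*$. If $\kappa>0$, then $\psi_\kappa(\lambda_n/c_n^*)=c_n^*$, which is summable.

If $\kappa=0$, then $\lambda_n/c_n^*=c_n^*\log(n+1)$. The sequence $c_n^*$ is decreasing and summable, so $c_n^*\lesssim1/n$. Hence $\psi_0(\lambda_n/c_n^*)\lesssim c_n^*$.

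**Part 2, $\kappa\ge1$.** Take $\nu=\mathrm N(0,\Sigma/2)$. Suppose some noise $C$ did not expose it. By Feldman–Hájek, $\Sigma=C^{1/2}RC^{1/2}$ would be a product of three Hilbert–Schmidt operators. Hölder's inequality for Schatten classes would then give $\sum\lambda_n^{2/3}<\infty$, contrary to the assumption.

**Part 2, $\kappa=0$.** Use choice (b) with the spikes
$$a_n^2=c_n^*\log(n+1),\qquad p_n=c_n^*/\max(1,c_1^*).$$
Then $p_na_n^2\le\lambda_n$, and the law does not depend on $C$.

Given $C$, put $d_n=\langle Cv_n,v_n\rangle$, and choose $\omega_n\to\infty$ with $\sum\omega_nd_n<\infty$. Let $J=\{n:\omega_nd_n\le c_n^*\}$. Then $\sum_{n\notin J}c_n^*<\infty$, so $\sum_{n\in J}p_n=\infty$. On $J$ we have $d_n\log(n+1)/a_n^2\le1/\omega_n$. Lemma 12 applies.

**Part 2, $0<\kappa<1$.** There is a rapidly increasing sequence $N_j$ with $\lambda_{N_j}\gtrsim N_j^{\kappa/2-2}$. Use choice (b) and Lemma 13 with $I_j=(N_j/2,N_j]$ and $\sigma_j=\lambda_{N_j}$. The law does not depend on $C$. Condition (10) holds for every noise, since its left side is at most $\operatorname{Tr}C$. ∎

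## D Proof of Theorem 7

**Step 1: a jump detector with small norm.** Extend $f\in L^2(0,1)$ by zero, and define
$$T_Jf(u)=\frac1{J\log2}\int_{4^{-J}}^{2^{-J}}\frac{f(u+v)-f(u-v)}v\,dv .$$
This is a Fourier multiplier. The integral of $\sin x/x$ over any subinterval of $(0,\infty)$ is at most $2$ in absolute value. Hence $\|T_Jf\|_{L^2}\le6\|f\|_{L^2}/J$.

Partition $(0,1)$ into $8^J$ equal cells, and let $T_{J,I}f$ be the average of $T_Jf$ over the cell $I$. Suppose that $f$ is a step function and that $I$ is the cell containing a given point $u\in(0,1)$. Since $8^{-J}<4^{-J}$, for all large $J$ we have
$$T_{J,I}f=f(u+)-f(u-). \tag{12}$$

**Step 2: noise cannot imitate a jump.** Let $\zeta$ be a centred Gaussian element of $L^2(0,1)$. By Jensen's inequality,
$$\sum_I|I|\operatorname{Var}(T_{J,I}\zeta)\le36J^{-2}\,\mathbb E\|\zeta\|^2 .$$
Call $I$ *good* if $\operatorname{Var}(T_{J,I}\zeta)\le J^{-3/2}$, and *bad* otherwise. The bad cells have total length $O(J^{-1/2})$. Let $E$ be the set of points that lie in a bad cell for all large $J$. Then $E$ is deterministic and Lebesgue-null.

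For each $x>0$,
$$\mathbb P\Big(\max_{I\text{ good}}|T_{J,I}\zeta|>x\Big)\le2\cdot8^Je^{-x^2J^{3/2}/2},$$
which is summable in $J$. Therefore
$$\max_{I\text{ good}}|T_{J,I}\zeta|\longrightarrow0\qquad\text{almost surely}. \tag{13}$$

**Step 3: two posterior samples agree.** Let $(X,z)$ and $(X',z')$ be conditionally independent copies given $y_\tau$. Then $X-X'=(z'-z)/\sqrt\tau$.

Fix a coordinate direction. By Fubini's theorem and the Karhunen–Loève expansion, the restriction of $z$ to almost every line in this direction is a centred Gaussian element of $L^2(0,1)$. The identity above also holds on almost every line.

On such a line, (13) holds for both $z$ and $z'$, with the same good cells. Every point $u\notin E$ lies in a good cell for infinitely many $J$. By (12), the step function $X-X'$ has no jump outside $E$. It has no jump in $E$ either, because the edges are mobile. So $X-X'$ is constant on the line.

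This holds for almost every line in each coordinate direction, so $X-X'$ is almost surely a constant function. Thus $X-\int X$ equals its conditionally independent copy, and it is therefore a measurable function of $y_\tau$.

**Step 4: binary fields.** Two nonconstant functions that take the same two values and differ by a constant are equal. Hence $X=X'$, and $m(\tau,y_\tau)=X$ almost surely. This identity remains true when $X\sim\mu'\ll\mu$. So $m$ is also the posterior mean of $\mu'$. ∎
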